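# The Sample Complexity of Discovering Context Effects from Raw Choice Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most choice data are logs. The analyst sees which sets were offered and what was chosen, but neither controls nor knows the process that produced the sets. We determine how many such observations are needed to discover that the independence of irrelevant alternatives (IIA) fails. With $n$ items, separation $\varepsilon$ in total variation, and context effects of any fixed order $p\ge2$, the answer is $n^p/\varepsilon+n^{p/2}/\varepsilon^2$ up to logarithmic factors. The case $p=2$ is the context dependent random utility model (CDM). The upper bound assumes nothing about the choice sets, the size of the parameters, or identifiability. It rests on a new test for logistic regression with an arbitrary design. For the CDM, the lower bound already holds for sets of five items. At fixed $\varepsilon$ the bounds match up to constants: deciding whether any context effect exists takes about as many observations as the model has parameters.

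## 1 Introduction

Retailers, search engines and transport planners routinely fit the multinomial logit (MNL) model to records of past choices. The model is equivalent to the independence of irrelevant alternatives (IIA): the odds of choosing one item over another do not depend on what else is offered (Luce, 1959). Experiments show that these odds often do depend on the other items. An analyst would therefore like to check IIA on the data at hand.

Against unrestricted alternatives, this check can require a sample size exponential in the number of items $n$ (Seshadri and Ugander, 2019). Seshadri, Peysakhovich and Ugander (2019) proposed a structured alternative. They arrange choice systems in a hierarchy $\mathcal M_1\subset\mathcal M_2\subset\cdots$ by the order of their context effects. The first level is the MNL and the second is their context dependent random utility model (CDM). They test IIA by a likelihood ratio between these two levels, calibrate it asymptotically, and suggest that it should have finite sample guarantees.

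How much data does the task really need? There are two natural guesses. The likelihood ratio statistic is asymptotically $\chi^2$ with about $n^2$ degrees of freedom, so it fluctuates by about $n$. This suggests that $n/\varepsilon^2$ observations reveal a violation of size $\varepsilon$. On the other hand, one might have to estimate the CDM, at the parametric cost of $n^2/\varepsilon^2$.

We show that for raw data neither guess is right in general. Up to logarithmic factors, the sample complexity of testing IIA against $\mathcal M_p$ is
$$\frac{n^p}{\varepsilon}+\frac{n^{p/2}}{\varepsilon^2}.$$
For the CDM, the asymptotic prediction is correct only when $\varepsilon$ is below about $1/n$. For larger effects no test achieves it. Testing is then cheaper than the parametric cost of estimation by a factor of about $1/\varepsilon$, and no more.

For the lower bound, we construct choice sets that hide a CDM. The sets have five items, and the context effect on each has constant size. Even so, a sample of size $cn^2$ is nearly indistinguishable from uniformly random choices on the same sets.

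For the upper bound, we reduce the problem to detecting a signal in binary logistic regression. We solve that problem for every design and every coefficient vector, a result that may be useful outside discrete choice.

### 1.1 Related Work

Classical tests of IIA, such as that of Hausman and McFadden (1984), are asymptotic. Seshadri and Ugander (2019) prove finite sample lower bounds against unrestricted alternatives on a given collection of sets. Makur and Singh (2024) give minimax tests for pairwise comparisons. Our term $n^{p/2}/\varepsilon^2$ is of the kind found in those works, and its lower bound is the standard argument of Paninski (2008). The term $n^p/\varepsilon$ and the matching upper bound are, to our knowledge, new.

The hierarchy of context effects goes back to Batsell and Polking (1985) and underlies recent neural choice models (Zhang et al., 2025). Its statistical theory has focused on estimation (Seshadri, Peysakhovich and Ugander, 2019; Seshadri, Ragain and Ugander, 2020). Those bounds require bounded parameters and depend on an eigenvalue of the design, over which raw data give no control.

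In linear regression, a signal can be detected with far fewer observations than parameters when the covariance of the design is known. This fails for an arbitrary unknown covariance (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Our Theorem 4 carries that phenomenon over to large choice sets. Theorem 3, for small sets, needs a different construction, related to quiet planting (Krzakala and Zdeborová, 2009).

Score statistics with the diagonal removed have been analyzed in generalized linear models under regularity conditions on the design (Guo and Chen, 2016). We use such a statistic, along with the row reweighting of Cohen et al. (2015) and the ranking form of noise-contrastive estimation (Ma and Collins, 2018). The new ingredient is a decomposition, Lemma 1, that lets us remove all conditions on the design and the coefficients.

## 2 Testing Choice Systems

Let $\mathcal X$ be a set of $n$ items. A *choice system* $P$ gives a distribution $P(\cdot\mid C)$ on each $C\subseteq\mathcal X$ with $|C|\ge2$.

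### 2.1 Context Effects of Order $p$

The class $\mathcal M_p$ consists of the systems
$$P(x\mid C)\propto\exp\Big(\sum_{B\subseteq C\setminus x,\ |B|\le p-1}v(x\mid B)\Big)$$
with arbitrary real parameters $v(x\mid B)$. We omit the usual normalizing constraints, which only fix the parameterization. There are at most $n^p$ parameters. So we can write $P(x\mid C)\propto\exp\langle\theta_P,\phi(x,C)\rangle$ for known features $\phi(x,C)\in\mathbb R^{n^p}$.

The class $\mathcal M_1$ is the MNL. The class $\mathcal M_2$ is the CDM, which can also be written as $P(x\mid C)\propto\exp(\sum_{z\in C\setminus x}u_{xz})$. A CDM has *rank $r$* if the $u_{xz}$ are the off-diagonal entries of a matrix of rank at most $r$.

### 2.2 Raw Choice Data

We use the sampling model of Seshadri, Peysakhovich and Ugander (2019). A dataset consists of independent pairs $(x_i,C_i)$, where $C_i\sim\nu$ and $x_i\sim P(\cdot\mid C_i)$. The distribution $\nu$ is arbitrary and unknown. We measure the violation of IIA on the sets that are actually offered:
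$$\Delta_\nu(P)=\inf_{Q\in\mathcal M_1}\ \mathbb E_{C\sim\nu}\,\mathrm{TV}\big(P(\cdot\mid C),Q(\cdot\mid C)\big).$$

**Definition 1.** For a class $\mathcal M$, let $m^\star(\mathcal M,\varepsilon)$ be the least sample size at which a single, possibly randomized, test has both of the following properties for every $\nu$.

1. If $P\in\mathcal M_1$, it rejects with probability at most $1/3$.
2. If $P\in\mathcal M$ and $\Delta_\nu(P)\ge\varepsilon$, it rejects with probability at least $2/3$.

Throughout, $c,K,\varepsilon_0,n_0$ are positive constants that depend at most on $p$. The values of $c$ and $K$ may change between uses. Logarithms are natural.

## 3 Sample Complexity of Testing IIA

Our main result covers every level of the hierarchy.

**Theorem 1.** *Fix $p\ge2$. For $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\Big(\frac{n^p}{\varepsilon}+\frac{n^{p/2}}{\varepsilon^2}\Big)\le m^\star(\mathcal M_p,\varepsilon)\le K\Big(\frac{n^p}{\varepsilon}+\frac{n^{p/2}}{\varepsilon^2}\Big)\log^4\frac n\varepsilon .$$

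The upper bound is proved in Appendix A and the lower bound in Appendix B. The upper bound applies even when all sets have the same size, in which case the CDM is not identifiable.

### 3.1 A Test with Uniform Guarantees

We first fit an MNL $\hat Q$ to half of the data. For each remaining observation, we draw a synthetic choice from $\hat Q$ on the same set and shuffle it with the real choice. Call the shuffled pair $(a,b)$, and let $Y=1$ if $a$ is the real choice and $Y=-1$ otherwise. The normalizing constants of the two models cancel, and
$$\mathbb E[Y\mid C,a,b]=\tanh\Big(\tfrac12\big\langle\theta_P-\theta_{\hat Q},\ \phi(a,C)-\phi(b,C)\big\rangle\Big).\tag{1}$$
This is a logistic regression. Its signal is small in $\ell_2$ when IIA holds and large in $\ell_1$ when IIA fails. The next theorem tells these cases apart.

**Theorem 2.** *Let $\xi_1,\dots,\xi_m\in\mathbb R^d$ be arbitrary, let $L=\log(100md)$, and let $\sqrt d\le h\le dL$. Let $Y_1,\dots,Y_m$ be independent signs with mean vector $\mu$. There is a randomized test with the following properties, where $K_0$ is an absolute constant.*

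*(a) If $\|\mu\|_2^2\le h$, it rejects with probability at most $0.1$.*

*(b) If $\mu_i=\tanh\langle\theta,\xi_i\rangle$ for some $\theta\in\mathbb R^d$ and*
$$\|\mu\|_1\ge K_0\big(dL^{5/2}+\sqrt{mh}\,L^{3/2}\big),$$
*then it rejects with probability at least $0.9$.*

The difficulty lies between two familiar tests. A likelihood ratio detects the signal once $\|\mu\|_2^2$ exceeds about $d$. A score test can go down to about $\sqrt d$, but its analysis needs $\mu$ to be nearly linear in the covariates. Now suppose that $\langle\theta,\xi_i\rangle$ is enormous on about $d$ observations and small on the rest. The saturated observations are too few for the first argument, and they destroy the linearity needed for the second. Searching over all their possible locations adds about $d$ to the threshold again.

We avoid that cost by searching only inside a small random subsample. Once the saturated observations in the subsample are known, the linear predictor splits into two parts. One has small norm, and the other lies in a subspace of low dimension. By concavity of the likelihood, either the score test detects the first part or a low-dimensional likelihood ratio detects the second.

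### 3.2 Hiding Context Effects

The lower bound needs neither large sets nor extreme choice probabilities.

**Theorem 3.** *The lower bound in Theorem 1 holds even if the test is told that all offered sets have at most $3p-1$ items, that every choice probability on these sets is within a factor of two of uniform, and that choices are exactly uniform under the null.*

In the construction, context effects are large integers that nearly cancel on every offered set. What remains is one bit, which decides whether a focal item is favored. The sets reveal much about the integers, but almost nothing about these bits until the sample size reaches order $n^p$.

For the CDM, this construction uses parameters of size $O(n)$. Estimation bounds usually assume bounded parameters, so it is natural to ask whether that assumption helps. When sets may be large, it saves at most logarithmic factors.

**Theorem 4.** *Let $\mathcal B$ be the class of CDMs with $\|u\|_\infty\le1$. For $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$,*
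$$m^\star(\mathcal B,\varepsilon)\ge c\Big(\frac{n^2}{\varepsilon\log^4n}+\frac n{\varepsilon^2}\Big).$$

Both theorems are proved in Appendix B.

### 3.3 Fixed Separation and Low-rank CDMs

At fixed $\varepsilon$ the logarithms disappear, and we also obtain the rate for low-rank models.

**Theorem 5.** *Fix $p\ge2$ and $0<\varepsilon\le\varepsilon_0$. As $n\to\infty$, $m^\star(\mathcal M_p,\varepsilon)=\Theta(n^p)$. For CDMs of rank $r$, with $\log n\le r\le n$, the sample complexity is $\Theta(nr)$.*

The proof is in Appendices A.3 and B.1. In the worst case, then, a test of IIA cannot serve as a cheap screening step before a context model is fitted. It already needs a sample proportional to that model's parameter count.

## 4 Conclusion

Restricting the order of context effects makes IIA testable from arbitrary logs, and Theorem 1 gives the cost up to logarithmic factors. For all but very small effects, that cost is dominated by a term that the $\chi^2$ approximation misses.

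Several questions remain. Our test searches over subsets, and we do not know whether a polynomial time test attains the same rate for all $\varepsilon$. We have not determined the logarithmic factors, the dependence on $\varepsilon$ at low rank, or the rate for the CDM when sets have only three or four items.

## References

- Batsell, R. and Polking, J. (1985). A new class of market share models. *Marketing Science*.
- Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. *ITCS*.
- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Guo, B. and Chen, S. X. (2016). Tests for high dimensional generalized linear models. *JRSS B*.
- Hausman, J. and McFadden, D. (1984). Specification tests for the multinomial logit model. *Econometrica*.
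- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Krzakala, F. and Zdeborová, L. (2009). Hiding quiet solutions in random constraint satisfaction problems. *Physical Review Letters*.
- Luce, R. D. (1959). *Individual Choice Behavior*. Wiley.
- Ma, Z. and Collins, M. (2018). Noise contrastive estimation and negative sampling for conditional models. *EMNLP*.
- Makur, A. and Singh, J. (2024). Minimax hypothesis testing for the Bradley–Terry–Luce model. arXiv:2410.08360.
- Muirhead, R. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.
- Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*.
- Seshadri, A., Peysakhovich, A. and Ugander, J. (2019). Discovering context effects from raw choice data. *ICML*.
- Seshadri, A., Ragain, S. and Ugander, J. (2020). Learning rich rankings. *NeurIPS*.
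- Seshadri, A. and Ugander, J. (2019). Fundamental limits of testing the independence of irrelevant alternatives in discrete choice. *EC*; arXiv:2001.07042.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*.
- Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*.
- Zhang, S., Wang, Z., Gao, R. and Li, S. (2025). DeepHalo: a neural choice model with controllable context effects. *NeurIPS*.

## A Proofs of the Upper Bounds

This appendix proves Theorem 2 and the upper bounds in Theorems 1 and 5. We start with two facts and the key lemma, in the setting of Theorem 2. Unmarked norms are Euclidean.

For weights $\omega\in[0,1]^m$, define the subspace
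$$V=\big\{(\sqrt{\omega_i}\,\langle\theta,\xi_i\rangle)_{i\le m}:\theta\in\mathbb R^d\big\},$$
and let $\Pi$ be the orthogonal projection onto it. The weighted log-likelihood ratio of $v\in V$ is
$$\ell(v)=\sum_{i:\,\omega_i>0}\Big(\sqrt{\omega_i}\,Y_iv_i-\omega_i\log\cosh\frac{v_i}{\sqrt{\omega_i}}\Big).$$

**Fact 1** (Cohen et al., 2015). *For every $\alpha>0$ there are weights, at most $d/\alpha$ of them less than $1$, such that $\Pi_{ii}\le\alpha$ for all $i$.*

*Proof.* For $\eta>0$, put $\Sigma=\eta I+\sum_i\omega_i\xi_i\xi_i^T$. Minimize $\log\det\Sigma-\alpha\sum_i\log\omega_i$ over $\omega\in(0,1]^m$. The minimum is attained, since the objective diverges as any weight tends to zero.

At the minimum, $\omega_i\xi_i^T\Sigma^{-1}\xi_i\le\alpha$, with equality when $\omega_i<1$. These quantities sum to at most $d$, so at most $d/\alpha$ weights are less than $1$. By Cauchy–Schwarz, $\omega_i\langle\theta,\xi_i\rangle^2\le\alpha\,\theta^T\Sigma\theta$ for all $\theta$.

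Let $\eta\to0$ along a sequence on which the weights converge. In the limit, $v_i^2\le\alpha\|v\|^2$ for all $v\in V$, which says that $\Pi_{ii}\le\alpha$. ∎

**Fact 2.** *Let $k\ge1$ be an integer, and let $W$ be a union of at most $e^{kL}$ subspaces of $V$, each of dimension at most $k$. If $\|\mu\|^2\le h$, then*
$$\Pr\Big[\sup_{v\in W}\ell(v)>6kL+h\Big]\le e^{-L}.$$

*Proof.* First suppose $\mu=0$. With $y_i=\tanh(v_i/\sqrt{\omega_i})$, we have $e^{\ell(v)}=\prod_i(1+Y_iy_i)^{\omega_i}$.

Cut $[-1,1)$ into $2m$ half-open intervals of length $1/m$. Classify the points $v$ of one subspace by the intervals containing the $y_i$. A class is determined by fewer than $2m^2$ affine inequalities in at most $k$ dimensions, so there are at most $(2m^2)^k$ classes.

On a class with representative $y'$, we have $e^{\ell(v)}\le\prod_i(1+Y_iy_i'+1/m)^{\omega_i}$. By Jensen's inequality, this product has mean at most $(1+1/m)^m\le e$. Summing over classes and subspaces gives $\mathbb E\sup_We^{\ell}\le e^{3kL+1}$. So the event in question has probability at most $e^{-h-2L}$.

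For general $\mu$, the likelihood ratio against fair signs has second moment $\prod_i(1+\mu_i^2)\le e^h$. Cauchy–Schwarz finishes the proof. ∎

For $S\subseteq[m]$, write $\langle v,v'\rangle_S=\sum_{i\in S}v_iv_i'$. Suppose that this form is positive definite on $V$. For $J\subseteq S$, let $V_J$ be the space of vectors in $V$ that vanish on $J$. Let $W_J$ be its orthogonal complement in $V$ under $\langle\cdot,\cdot\rangle_S$. Then $\dim W_J\le|J|$.

**Lemma 1.** *Suppose that $\Pi_{ii}\le\alpha$ for all $i$ and that $\rho=8\alpha L\le1$. Let $S$ contain each index independently with probability $\rho$. Fix $z\in V$ and $O\subseteq[m]$, and put $J=O\cap S$. With probability at least $0.97$, the form $\langle\cdot,\cdot\rangle_S$ is positive definite on $V$, $|J|\le100\rho|O|$, and there is $v\in V$ with*
$$z-v\in W_J,\qquad\|v\|^2\le200\sum_{i\notin O}z_i^2 .$$

The point is that the bound does not involve the entries of $z$ on $O$, however large they are.

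*Proof.* We use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite matrices in dimension at most $d$, each of norm at most $\alpha$. If the sum has mean $\rho I$, then its least eigenvalue is at least $\rho/2$, except with probability $de^{-\rho/(8\alpha)}$.

Apply this on $V$ to $\sum_{i\in S}\Pi e_ie_i^T\Pi$, where $e_i$ are the coordinate vectors. With probability at least $0.99$,
$$\|v\|^2\le(2/\rho)\|v\|_S^2\qquad\text{for all }v\in V.$$
By Markov's inequality, each of the bounds $|J|\le100\rho|O|$ and $\|z\|^2_{S\setminus O}\le100\rho\sum_{i\notin O}z_i^2$ also holds with probability at least $0.99$.

On these three events, let $v$ be the projection of $z$ onto $V_J$ under $\langle\cdot,\cdot\rangle_S$. Then $z-v\in W_J$. Since $v$ vanishes on $O\cap S$,
$$\|v\|_S^2=\langle v,z\rangle_S=\langle v,z\rangle_{S\setminus O}\le\|v\|_S\,\|z\|_{S\setminus O}.$$
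Hence $\|v\|^2\le(2/\rho)\|z\|_{S\setminus O}^2\le200\sum_{i\notin O}z_i^2$. ∎

### A.1 Proof of Theorem 2

**The test.** A *scale* is a power of two $N$ with $16dL\le N\le m$. There are at most $\min(m,2L)$ scales. At scale $N$, take the weights of Fact 1 with $\alpha=2d/N$, draw $S$ as in Lemma 1 with $\rho=16dL/N$, and put $k_N=\lceil20000\,\rho dL\rceil$. Reject if any of the following occurs.

1. With all weights equal to $1$, $\sup_{v\in V}\ell(v)>6dL+h$.
2. At some scale, $T=\sum_{i\ne j}\Pi_{ij}\sqrt{\omega_i\omega_j}\,Y_iY_j$ exceeds $10hL$.
3. At some scale, $\langle\cdot,\cdot\rangle_S$ is positive definite on $V$, and $\sup_{v\in W_J}\ell(v)>6k_NL+h$ for some $J\subseteq S$ with $|J|\le k_N$.

At a given scale, put $g_i=\sqrt{\omega_i}\,\mu_i$ and $\mathcal E=\|g\|^2$. The matrix $A=\Pi-\operatorname{diag}\Pi$ has operator norm at most $1$ and squared Frobenius norm at most $d$. Expand $T$ in the centered signs. The linear and quadratic parts are uncorrelated, so
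$$\mathbb ET=\|\Pi g\|^2-\sum_i\Pi_{ii}g_i^2,\qquad\operatorname{Var}T\le4\|Ag\|^2+2\|A\|_F^2\le4\mathcal E+2d.\tag{2}$$

**Part (a).** At each scale there are at most $(m+1)^{k_N}\le e^{k_NL}$ sets $J$. By Fact 2, rules 1 and 3 together reject with probability at most $(m+1)e^{-L}\le0.02$.

By (2), $\mathbb ET\le h$ and $\operatorname{Var}T\le6h^2$. By Chebyshev's inequality, rule 2 rejects with probability at most $2L\cdot6/(9L)^2\le0.04$.

**Part (b).** Put $\tau_i=\langle\theta,\xi_i\rangle$, so that $\mu_i=\tanh\tau_i$. We use two scalar inequalities:
$$\mu_i\tau_i-\log\cosh\tau_i\ge\mu_i^2/2,\qquad(1-\mu_i^2)\tau_i^2\le\mu_i^2.\tag{3}$$
The first is Pinsker's inequality, and the second is $|\tau|\le|\sinh\tau|$.

Suppose first that $\|\mu\|^2\ge100dL$. With unit weights, (3) shows that $\ell(\tau)$ has mean at least $\|\mu\|^2/2$ and variance at most $\|\mu\|^2$. So $\ell(\tau)\ge25dL$ with probability at least $1-16/\|\mu\|^2\ge0.9$, and rule 1 rejects.

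From now on assume that $\|\mu\|^2<100dL$. Let $O=\{i:|\tau_i|>1\}$. Since $\tanh^21>1/2$, we have $|O|\le200dL$, and $\tau_i^2\le2\mu_i^2$ for $i\notin O$.

*Choosing a scale.* Let $\mu_{(j)}$ be the $j$th largest of the $|\mu_i|$. Then $\|\mu\|_1\le\sum_NN\mu_{(N)}$, where the sum is over the at most $2L$ powers of two up to $m$. So some such $N$ satisfies
$$N\mu_{(N)}\ge\frac{\|\mu\|_1}{2L}\ge\frac{K_0}2\big(dL^{3/2}+\sqrt{mhL}\big).$$
Since $\mu_{(N)}\le1$, a large $K_0$ ensures that $N$ is a scale and that $\alpha\le1/20000$. At this scale at most $N/2$ weights are less than $1$. Therefore
$$\mathcal E\ge\frac N2\,\mu_{(N)}^2\ge\frac{K_0^2}8\Big(\frac{d^2L^3}N+hL\Big).$$
The thresholds in rules 2 and 3, and also $\sqrt d$, are at most an absolute constant times the last bracket. So $\mathcal E$ exceeds each of them by any desired constant factor once $K_0$ is large.

*Splitting the signal.* Apply Lemma 1 to $O$ and $z_i=\sqrt{\omega_i}\,\tau_i$. With probability at least $0.97$ we obtain $J$ and $v\in V$ with
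$$|J|\le k_N,\qquad z-v\in W_J,\qquad\|v\|^2\le400\,\mathcal E.$$
Condition on such an $S$, which is independent of the signs. There are two cases.

*(i) $\langle g,v\rangle\ge\mathcal E/4$.* Then $\|\Pi g\|^2\ge\langle g,v\rangle^2/\|v\|^2\ge\mathcal E/6400$. By (2), $\mathbb ET\ge(1/6400-\alpha)\mathcal E\ge10^{-4}\mathcal E$ and $\operatorname{Var}T\le4\mathcal E+2d$. For large $K_0$, Chebyshev's inequality shows that rule 2 rejects with probability at least $0.99$.

*(ii) $\langle g,v\rangle<\mathcal E/4$.* The function $\bar\ell=\mathbb E\ell$ is concave, and $\bar\ell(z)\ge\mathcal E/2$ by (3). Since $\log\cosh y\le y^2/2$, we also have $\bar\ell(w)\ge\langle g,w\rangle-\|w\|^2/2$ for all $w\in V$.

Put $\lambda=1/3200$ and $w=\lambda(z-v)\in W_J$. By concavity,
$$\bar\ell(w)\ge\lambda\bar\ell(z)+(1-\lambda)\,\bar\ell\Big(\frac{-\lambda v}{1-\lambda}\Big)\ge\frac{\lambda\mathcal E}2-\frac{\lambda\mathcal E}4-400\lambda^2\mathcal E=\frac{\lambda\mathcal E}8 .$$
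By the second inequality in (3),
$$\operatorname{Var}\ell(w)\le2\lambda^2\sum_i(1-\mu_i^2)(z_i^2+v_i^2)\le802\lambda^2\mathcal E .$$
For large $K_0$, it follows that $\ell(w)\ge\lambda\mathcal E/16$ with probability at least $0.99$, and rule 3 rejects.

In both cases the test rejects with overall probability at least $0.96$. ∎

### A.2 Proof of the Upper Bound in Theorem 1

We take $2m$ observations and fit an MNL to the first $m$. Write
$$H^2(P,Q)=\mathbb E_{C\sim\nu}\Big[1-\sum_{x\in C}\sqrt{P(x\mid C)Q(x\mid C)}\Big].$$
The next fact is the usual analysis of maximum likelihood over a net (Wong and Shen, 1995).

**Fact 3.** *There is an estimator $\hat Q\in\mathcal M_1$ such that, for every $\nu$ and every $P\in\mathcal M_1$, we have $mH^2(P,\hat Q)\le Kn\log(nm)$ with probability at least $0.99$.*

*Proof.* Let $G=\log(2nm)$. Let $\mathcal N$ consist of the MNLs whose utilities are multiples of $1/(2m)$ in $[0,nG]$. Then $\log|\mathcal N|\le Kn\log(nm)$. Let $\hat Q$ maximize the likelihood over $\mathcal N$.

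Sort the utilities of $P$, and shrink to $G$ every consecutive gap larger than $G$. This increases $1/P(x\mid C)=\sum_{y\in C}e^{v(y)-v(x)}$ by at most $ne^{-G}=1/(2m)$. Translate the least utility to zero and round down to the grid. The result is some $Q'\in\mathcal N$ with $P\le e^{1/m}Q'$ everywhere. So the likelihood ratio of $\hat Q$ to $P$ is at least $1/e$.

For a fixed $Q$, the square root of its likelihood ratio to $P$ has mean at most $e^{-mH^2(P,Q)}$. The ratio therefore reaches $1/e$ with probability at most $e^{1/2-mH^2(P,Q)}$. A union bound gives $mH^2(P,\hat Q)\le\log|\mathcal N|+6$ with probability at least $0.99$. ∎

Condition on $\hat Q$, and process the other $m$ observations as in Section 3.1. Given $C$, the outcomes $(a,b,Y=1)$ and $(a,b,Y=-1)$ have probabilities $F_{ab}/2$ and $F_{ba}/2$, where $F_{ab}=P(a\mid C)\hat Q(b\mid C)$. So the conditional mean of $Y$ is $(F_{ab}-F_{ba})/(F_{ab}+F_{ba})$, which gives (1).

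Given all the triples $(C_i,a_i,b_i)$, the signs are independent. We are thus in the setting of Theorem 2, with $d=n^p$ and $\xi_i=\phi(a_i,C_i)-\phi(b_i,C_i)$. The means satisfy
$$\mathbb E|\mu_i|=\mathbb E_C\,\frac12\sum_{a,b}|F_{ab}-F_{ba}|\ge\mathbb E_C\,\frac12\sum_a\big|P(a\mid C)-\hat Q(a\mid C)\big|\ge\Delta_\nu(P),\tag{4}$$
$$\mathbb E\mu_i^2\le\mathbb E_C\sum_{a,b}\big(\sqrt{F_{ab}}-\sqrt{F_{ba}}\big)^2=2\,\mathbb E_C\Big[1-\Big(\sum_a\sqrt{P(a\mid C)\hat Q(a\mid C)}\Big)^2\Big]\le4H^2(P,\hat Q).\tag{5}$$

Suppose that $P\in\mathcal M_1$. Since $n\le\sqrt d$, Fact 3, (5) and Markov's inequality give $\|\mu\|^2\le h:=K\sqrt d\,L$ with probability at least $0.98$. For $n\ge n_0$ we have $\sqrt d\le h\le dL$. The test of Theorem 2 therefore rejects with probability at most $0.12$.

Suppose that $P\in\mathcal M_p$ and $\Delta_\nu(P)\ge\varepsilon$. By (4) and Chebyshev's inequality, $\|\mu\|_1\ge\varepsilon m/2$ with probability at least $1-4/(\varepsilon m)$. The condition of Theorem 2(b) then holds as soon as
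$$m\ge K\Big(\frac{dL^{5/2}}\varepsilon+\frac{\sqrt d\,L^4}{\varepsilon^2}\Big).$$
This is satisfied at the sample size stated in Theorem 1, and the test rejects with probability at least $2/3$. ∎

### A.3 Proof of the Upper Bounds in Theorem 5

We use the VC inequality. For a class of VC dimension $D$, all empirical frequencies in $m$ independent samples are within $K\sqrt{D/m}$ of their expectations, with probability at least $0.99$.

Keep the reduction above. Each $P'$ in the alternative class defines a classifier $f(C,a,b)$, namely the sign of $\langle\theta_{P'}-\theta_{\hat Q},\phi(a,C)-\phi(b,C)\rangle$. For $\mathcal M_p$, these classifiers have VC dimension $D\le n^p$. For rank $r$, they are signs of quadratic polynomials in $2nr$ parameters, so $D=O(nr)$ (Goldberg and Jerrum, 1995).

Reject if some classifier has empirical correlation at least $\varepsilon/2$ with $Y$. Under the alternative, (4) shows that the classifier of $P$ has expected correlation at least $\varepsilon$. Under the null, (5) shows that every expected correlation is at most $2H(P,\hat Q)$. By Fact 3 and the VC inequality, $O(D+n\log n)$ observations suffice at fixed $\varepsilon$. ∎

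## B Proofs of the Lower Bounds

This appendix proves Theorem 3, which contains the lower bound in Theorem 1. It also proves Theorem 4 and the lower bounds in Theorem 5. We begin with two facts and a lemma about random equations.

**Fact 4.** *If $P(x\mid C)-P(y\mid C)\ge\gamma$ and $Q(x\mid C)\le Q(y\mid C)$, then $\mathrm{TV}(P(\cdot\mid C),Q(\cdot\mid C))\ge\gamma/2$.*

This is the triangle inequality. It is useful because an MNL orders $x$ and $y$ in the same way in every set.

**Fact 5.** *Let $(\nu,P,Q)$ be random, with $Q\in\mathcal M_1$, and with $P$ and $Q$ both uniform on a fixed set $C_0$. Suppose that:*

1. *with probability at least $0.9$, $P\in\mathcal M$ and $\Delta_\nu(P)\ge\varepsilon_1$;*
2. *the laws of $m$ observations from $(\nu,P)$ and from $(\nu,Q)$, averaged over the triple, are within total variation $0.1$.*

*Then $m^\star(\mathcal M,\varepsilon)>\varepsilon_1m/(10\varepsilon)$ for all $\varepsilon\le\varepsilon_1$.*

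*Proof.* Draw each set from $\nu$ with probability $\varepsilon/\varepsilon_1$, and otherwise offer $C_0$. On the event in condition 1, the separation is now at least $\varepsilon$.

Take a sample of size at most $\varepsilon_1m/(10\varepsilon)$. It contains more than $m$ draws from $\nu$ with probability at most $0.1$. So the two averaged laws are within total variation $0.2$. A valid test would separate them by at least $0.9\cdot\frac23-\frac13>0.2$. ∎

**Random equations.** Put $t=2p$, and let $b$ and $R$ be integers with $1\le R\le b^{p-1}$. Take $R$ disjoint groups of variables, each consisting of $t$ blocks of $b$ variables. An *equation* $E$ consists of one variable from each block of a single group. There are $M=Rb^t$ equations.

For an integer $q\ge3$, let $\psi(j)=\cos(\pi j/(2q))$ when $|j|\le q$, and $\psi(j)=0$ otherwise. The values $\psi(j)^2$ sum to $1$ over every residue class modulo $q$. Give the variables independent integer values, taking the value $j$ with probability $\psi(j)^2/q$. Call the resulting vector $a$. Its residues modulo $q$ are independent and uniform.

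Write $a(E)$ for the sum of the values in $E$. Call $E$ *valid* if $a(E)=s+q\kappa$ for a *bit* $s\in\{0,1\}$ and an integer *carry* $\kappa$. Then $|\kappa|\le t$.

**Lemma 2.** *There are constants $c_1,K_1>0$, depending only on $p$, with the following property. Suppose that $m=\lfloor c_1Rb\rfloor\ge1$, and let $q=\lceil K_1\sqrt m\rceil$. Then a valid equation exists with probability at least $0.99$. Given $a$, draw $m$ independent uniform valid equations, and let $\mathbf E,\boldsymbol\kappa,\mathbf s$ list the equations, carries and bits. If $\mathbf s'$ consists of fresh fair bits, then*
$$\mathrm{TV}\big((\mathbf E,\boldsymbol\kappa,\mathbf s),(\mathbf E,\boldsymbol\kappa,\mathbf s')\big)\le0.01 .$$

When no equation is valid, both triples are read as a failure symbol.

*Proof.* We choose $K_1$ large and then $c_1$ small. Since $R\le b^{p-1}$ and $t=2p\ge3p/2+1$,
$$\frac{qm^2}M\le qRc_1^2b^{2-t}\le2K_1c_1^{5/2}R^{3/2}b^{5/2-t}\le2K_1c_1^{5/2}.\tag{6}$$

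*Step 1: the number of valid equations concentrates.* Let $N(a)$ be this number. The sums of two distinct equations are independent and uniform modulo $q$. So $N(a)$ has mean $\bar N=2M/q$ and variance at most $\bar N$. Fix $\eta=10^{-3}$. By Chebyshev's inequality and (6),
$$\Pr\big[N(a)<(1-\eta/m)\bar N\big]\le\frac{qm^2}{2\eta^2M}\le\eta$$
for small $c_1$. In particular, a valid equation exists with probability at least $0.99$.

*Step 2: the sample is triangular.* Call a list of equations *triangular* if it can be ordered so that each equation has a variable, its *pivot*, that occurs in no earlier equation. The sums of a triangular list are independent and uniform modulo $q$.

A list that is not triangular contains a nonempty sublist in which no variable occurs exactly once. Take a minimal such sublist, of length $j\ge2$. It lies in one group, and deleting any one equation makes it triangular. So a fixed minimal sublist is entirely valid with probability at most $(2/q)^{j-1}$.

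Put $y_j=\min(1,2j/b)$. If $j$ uniform draws from a block contain no value exactly once, they take at most $j/2$ values. For $j\le b/2$, this has probability at most
$$\binom b{\lfloor j/2\rfloor}\Big(\frac j{2b}\Big)^j\le y_j^{j/2}.$$
For larger $j$ the bound $y_j^{j/2}=1$ is trivial. So there are at most $Rb^{tj}y_j^{tj/2}$ ordered minimal sublists of length $j$.

When $N(a)\ge\bar N/2$, each valid equation is drawn with probability at most $q/M$. Hence the probability that $N(a)\ge\bar N/2$ and the sample is not triangular is at most
$$\sum_{j\ge2}\binom mjRb^{tj}y_j^{tj/2}\Big(\frac2q\Big)^{j-1}\Big(\frac qM\Big)^j\le\frac{qR}2\sum_{j\ge2}\Big(\frac{2ec_1b}j\Big)^jy_j^{tj/2}\le\frac{qR}2\sum_{j\ge2}(4ec_1)^j\Big(\frac{2j}b\Big)^{t-2}.$$
The last step uses $b/j\le2/y_j$ and $y_j^{(t-2)j/2}\le y_j^{t-2}$. For small $c_1$, the right side is at most $KqRc_1^2b^{2-t}$, which is at most $\eta$ by (6).

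*Step 3: reverse the sampling.* Consider a second experiment. Draw $\mathbf E$ uniformly from all lists of $m$ equations, and draw fair bits $\mathbf s$. If $\mathbf E$ is triangular, draw $a$ conditionally on $a(E_i)\equiv s_i\pmod q$ for all $i$, an event of probability $q^{-m}$. Otherwise declare failure.

Let $\mathbf E$ be triangular and valid for $a$. The pair $(a,\mathbf E)$ has probability $\Pr[a]\,N(a)^{-m}$ in the original experiment and $\Pr[a]\,\bar N^{-m}$ in the second. Outside the exceptional event of Step 1, the second probability is at least $1-\eta$ times the first. By Steps 1 and 2, the two experiments are within total variation $3\eta$.

*Step 4: a small shift changes the bits.* Work in the second experiment. Fix a triangular $\mathbf E$, listed in triangular order, and two bit vectors $\mathbf s,\mathbf s'$. Solving for the pivots in order gives an integer vector $\delta$, supported on the pivots, with $\delta(E_i)=s_i'-s_i$ for all $i$.

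Join two indices when their equations share a variable. By induction, the entry of $\delta$ at the $i$th pivot is bounded in absolute value by the number of decreasing paths starting at $i$, including the trivial path. A decreasing path is determined by its vertex set. Two paths with the same start have a connected union, and a set $U$ is the union of at most $3^{|U|}$ ordered pairs of sets. Therefore
$$\|\delta\|^2\le\Gamma(\mathbf E):=\sum_{U\text{ connected}}3^{|U|}.$$
A uniform equation meets a given one with probability at most $t/(Rb)$. Counting spanning trees gives, for small $c_1$,
$$\mathbb E\Gamma\le\sum_{l\ge1}\binom ml\,l^{l-2}\,3^l\Big(\frac t{Rb}\Big)^{l-1}\le m\sum_{l\ge1}(3e)^l(c_1t)^{l-1}\le20m .$$

*Step 5: the shift is hard to see.* Compare the law of $a+\delta$ given $(\mathbf E,\mathbf s)$ with the law of $a$ given $(\mathbf E,\mathbf s')$. Under both, the residues are uniform on the solutions for $\mathbf s'$. Given the residues, the coordinates are independent. Coordinate $z$ takes a value $j$ in its residue class with probability $\psi(j-\delta_z)^2$ under the first law, and $\psi(j)^2$ under the second.

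Each of these coordinate laws has at most two atoms, and $\psi$ is $\pi/(2q)$-Lipschitz. Summing over the residue class gives
$$\sum_j\big(\psi(j-\delta_z)-\psi(j)\big)^2\le\pi^2\delta_z^2/q^2 .$$
Squared Hellinger distance is subadditive over independent coordinates. So the two laws are within total variation $\pi\|\delta\|/q$.

The map $(a,\mathbf s)\mapsto(a+\delta,\mathbf s')$ preserves every carry. Thus the laws of $\boldsymbol\kappa$ given $(\mathbf E,\mathbf s)$ and given $(\mathbf E,\mathbf s')$ are within $\pi\sqrt{\Gamma(\mathbf E)}/q$, for all $\mathbf s,\mathbf s'$. Averaging, the two triples in the lemma are within $\pi\sqrt{20m}/q\le15/K_1$ in the second experiment. In the original experiment they are within $6\eta+15/K_1\le0.01$. ∎

### B.1 Proof of Theorem 3 and the Lower Bounds in Theorem 5

**The term $n^p/\varepsilon$.** Let $t=2p$, $k=3p-1$, $b=\lfloor n/(7p)\rfloor$ and $R_0=b$. We use three kinds of items:

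- focal items $x_{i,\kappa}$, for $1\le i\le R_0$ and $|\kappa|\le t$;
- $p-2$ blocks of $b$ tag items;
- $t$ blocks of $b$ context items.

Their total number is at most $n$. A group is a pair $g=(i,T)$, where $T$ contains one item from each tag block. So $R=R_0b^{p-2}$. Group $g$ has a variable $a_{g,z}$ for each context item $z$. Take $m$, $q$ and $a$ as in Lemma 2.

To a valid equation in group $(i,T)$, with context items $z_1,\dots,z_t$ and carry $\kappa$, associate the set
$$C=\{x_{i,\kappa}\}\cup T\cup\{z_1,\dots,z_t\}.$$
It has $k$ items. Let $\nu$ be uniform on these sets. Let $C_0$ be a fixed pair of context items, and let $\nu$ be concentrated on $C_0$ if no equation is valid.

Let $\beta_0$ and $\beta_1$ be the utilities that give one item probability $1/(2k)$ and $3/(2k)$, respectively, against $k-1$ items of utility zero. Define $P\in\mathcal M_p$ by
$$v\big(x_{i,\kappa}\mid T\cup\{z\}\big)=(\beta_1-\beta_0)\Big(a_{(i,T),z}-\frac{q\kappa}t\Big)+\frac{\beta_0}t,$$
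with all other parameters zero. On the set of a valid equation with bit $s$, the focal item has utility $\beta_s$ and every other item has utility zero. Let $Q$ be the uniform MNL. We check the two conditions of Fact 5.

*Condition 2.* The sets are functions of $(\mathbf E,\boldsymbol\kappa)$, and choices from $P$ are generated from the sets and the bits $\mathbf s$. Replacing $\mathbf s$ by fresh fair bits makes each choice exactly uniform. By Lemma 2, the two averaged laws are within $0.01$.

*Condition 1.* An MNL with utilities $w$ defines a prediction of the bit: predict $1$ if $w(x_{i,\kappa})\ge w(z_1)$, and $0$ otherwise. These predictors have VC dimension at most $n$, and $m/n\to\infty$.

By the VC inequality, with probability at least $0.98$ a sample exists and every predictor has empirical error at least $3/8$ against fresh bits. By Lemma 2, the same holds against the true bits with probability at least $0.97$. Now apply the VC inequality conditionally on $a$. With probability at least $0.96$ over $a$, every predictor errs with $\nu$-probability at least $1/4$.

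On every set, the probabilities that $P$ gives to the focal item and to $z_1$ differ by at least $1/(2k)$. By Fact 4, each error costs at least $1/(4k)$ in total variation. So $\Delta_\nu(P)\ge1/(16k)$.

Fact 5 now gives $m^\star(\mathcal M_p,\varepsilon)\ge cRb/\varepsilon\ge cn^p/\varepsilon$.

**Low rank.** For $p=2$, take $R_0=\min(r-1,b)$ instead. Every row of the parameter matrix is a combination of the $R_0$ vectors $(a_{i,z})_z$ and the indicator of the context items. So the rank is at most $r$. Since $r\ge\log n$, we still have $m/n\to\infty$. The same proof gives the lower bound $cnr/\varepsilon$. This completes Theorem 5.

**The term $n^{p/2}/\varepsilon^2$.** Now let $k=p+1$ and $b=2\lfloor(n-1)/(2p)\rfloor$. Take a reference item $y$, a block of $b$ focal items, and $p-1$ further blocks of $b$ items. Let $\nu$ be uniform on the sets $\{x,y\}\cup T$, where $x$ is focal and $T$ contains one item from each further block.

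Match these sets into $D=b^p/2$ pairs, each pair sharing its focal item. Give the two sets of pair $j$ the signs $\sigma_j$ and $-\sigma_j$, with the $\sigma_j$ independent and fair. Put $\gamma=4k\varepsilon\le1/2$. Choose $v(x\mid T)$ so that $x$ has probability $(1\pm\gamma)/k$, according to the sign of its set. Let all other parameters be zero.

By Fact 4, every MNL is at distance at least $\gamma/(2k)$ on one set of each pair. So $\Delta_\nu(P)\ge\varepsilon$. Against uniform choice, the averaged likelihood ratio of $m$ observations has second moment
$$\mathbb E_{\sigma,\sigma'}\Big(1+\frac{\gamma^2}{(k-1)D}\sum_j\sigma_j\sigma_j'\Big)^m\le\exp\Big(\frac{m^2\gamma^4}{2D}\Big).$$
If $m\le\sqrt D/(2\gamma^2)$, the total variation is at most $\frac12\sqrt{e^{1/8}-1}<\frac13$, so no valid test exists. This gives $m^\star\ge cn^{p/2}/\varepsilon^2$.

Both constructions satisfy the restrictions in Theorem 3, and the larger of the two bounds is at least half their sum. ∎

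### B.2 Proof of Theorem 4

For $p=2$, the last construction has all parameters in $[-1,1]$. This gives the term $n/\varepsilon^2$. For the other term we encode Gaussian vectors as sets. Put
$$R=\lfloor n/3\rfloor,\quad D=\Big\lfloor\frac n{130\log n}\Big\rfloor,\quad A=6\sqrt{\log n},\quad\delta=\frac{A^2}{\sqrt D},\quad m=\Big\lfloor\frac{n^2}{\log^4n}\Big\rfloor .$$

**A Gaussian experiment.** Draw independent uniform unit vectors $a_1,\dots,a_R\in\mathbb R^D$. An observation consists of a uniform group $g\in[R]$, a fair sign $s$, and the vector
$$Z=\delta s\,a_g+(I-a_ga_g^T)\,G,\qquad G\sim N(0,I_D).$$
Thus $\langle a_g,Z\rangle=\delta s$. We claim that replacing the signs of $m$ observations by fresh signs, while keeping the vectors, changes the joint law by $o(1)$ in total variation.

Condition on the groups and the signs, and average over the $a_g$. Different groups are then independent. Consider a group with $l\le D/2$ observations and sign vector $\mathbf s$. The joint law of its vectors is rotation invariant, so it depends on $\mathbf s$ only through the law of their Gram matrix. This matrix is $W+\delta^2\mathbf s\mathbf s^T$, where $W$ is an $l\times l$ standard Wishart matrix with $D-1$ degrees of freedom.

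Rotate $\mathbf s$ to the first axis, so that the perturbation adds $\delta^2l$ to $W_{11}$. The Schur complement $W_{11}-W_{12}W_{22}^{-1}W_{21}$ has law $\chi^2_{D-l}$ and is independent of $(W_{12},W_{22})$ (Muirhead, 1982, Theorem 3.2.10). The perturbation therefore just shifts this $\chi^2$ variable.

The location Fisher information of $\chi^2_f$ is $1/(2(f-4))$. So the shift has squared Hellinger distance at most $\delta^4l^2/D$ for large $n$. With probability $1-o(1)$, all group sizes $l_g$ are at most $D/2$. Moreover,
$$\mathbb E\sum_g\frac{\delta^4l_g^2}D\le\frac{\delta^4}D\Big(m+\frac{m^2}R\Big)=O\Big(\frac1{\log n}\Big).$$
Hence the law of the vectors given the groups and signs is, on average, within $o(1)$ of a law that does not depend on the signs. This proves the claim.

**Encoding.** Take focal items $x_1,\dots,x_R$, a reference item $y$, and $\lceil10\log n\rceil$ padding items. Take also a digit item $(j,\pm,l)$ for each $j\le D$, each sign, and each $1\le l\le\lceil20\log n\rceil$. This item stands for the value $\pm A2^{-l}$ in coordinate $j$. There are at most $n$ items in all.

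The set offered in an observation contains $x_g$, $y$, all padding items, and the digits in the truncated binary expansions of the numbers $Z_j/A$. If some $|Z_j|\ge A$, it contains no digits. This defines $\nu$. Define the CDM $P$ by
$$u_{x_g,(j,\pm,l)}=\pm\frac{A2^{-l}a_{gj}}\delta,\qquad u_{x_g,z}=u_{y,z}=1\ \text{ for every padding item }z,$$
with all other parameters zero. Each $a_{gj}$ exceeds $A/\sqrt D$ in absolute value with probability at most $2e^{-A^2/2}$. So $\|u\|_\infty\le1$ with probability $1-o(1)$.

Given $a_g$ and $s$, each $Z_j$ is Gaussian with variance at most $1$ and mean at most $1$ in absolute value. So, except with probability $n^{-10}$ per observation, the digits encode every coordinate to within $n^{-10}$. The log odds of $x_g$ against $y$ are then $s+O(n^{-9})$, and all other items have total probability $O(n^{-9})$.

Let $Q$ be the MNL with utility $\lceil10\log n\rceil$ on $y$ and on the focal items, and zero elsewhere. Up to total variation $O(n^{-9})$ per observation, data from $P$ arise by choosing $x_g$ with probability $1/(1+e^{-s})$ and $y$ otherwise. Data from $Q$ arise in the same way from a fresh sign. The claim therefore gives condition 2 of Fact 5.

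Given $g$, the sign $s$ is fair, and $P(x_g\mid C)-P(y\mid C)=s\tanh(1/2)+o(1)$ outside the exceptional event. By Fact 4, $\Delta_\nu(P)\ge\frac14\tanh(1/2)-o(1)\ge0.1$. This gives condition 1. Taking $C_0$ to be a pair of digit items, Fact 5 yields $m^\star(\mathcal B,\varepsilon)\ge cn^2/(\varepsilon\log^4n)$. ∎
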